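\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\lat}{\mathcal P}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Hel}{\mathsf H}
\newcommand{\xs}{x^\star}
\newcommand{\Xs}{X^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Dir}{Dir}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
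\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}
\title{Diffusion Solvers That Do Not Overshoot\\ Need $n/2$ Measurements for Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee, Xu and Chi recently proved that likelihood-guided annealed Langevin dynamics recovers a $k$-sparse vector in $\R^n$ from $m=\widetilde O(k)$ random measurements in polynomial time, provided that the diffusion model encodes a Bernoulli--Gaussian prior. They left open the extension to other priors and other solvers. We show that the guarantee fails for other sparse priors, even with exact scores, and we locate the threshold. There is a prior on $k$-sparse binary vectors for which every solver that follows a fixed schedule of denoising, averaging, noise injection, and projection or proximal steps needs either $(1/2-\eta)n$ Gaussian measurements or $(n/k)^{\Omega(k)}$ steps. The constant $1/2$ is sharp, and overshooting the data by a factor $\omega$ moves the threshold to $n/(2\omega)$. For a random code prior, a similar bound holds for all adaptive algorithms whose queries are consistent with the data. Finally, we determine the output law of the annealed Langevin sampler when the Gaussian slab is replaced by random signs. In a highly compressive regime it samples the posterior for an inflated noise level. Polynomially long runs return a sample from the prior, and recovery takes $(n/k)^{(3/4+o(1))n/m}$ steps.
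\end{abstract}

\noindent\textbf{Keywords:} diffusion models, compressed sensing, lower bounds, annealed Langevin dynamics

\tableofcontents

\section{Introduction}

A pretrained diffusion model gives access to a prior through its denoisers. A common way to solve a linear inverse problem $y=A\xs+\sigma\zeta$ with such a model is to interleave three operations: denoise the iterate, move it toward the set $\{x:Ax=y\}$, and add noise \citep{jalal,ddnm,xuchi,jiao}. Some of these solvers converge to the posterior as the number of steps grows, but such limit theorems do not say how many measurements are needed in polynomial time.

\citet{lxc} gave an answer for sparse recovery. With a Bernoulli--Gaussian prior, the annealed Langevin sampler recovers a $k$-sparse signal in $\R^n$ in polynomial time from $m=\widetilde O(k)$ random measurements, and it also samples the posterior. They proposed extending this to richer low-dimensional priors and to projection, proximal and plug-and-play solvers. We ask how far these two extensions can go.

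\subsection{The weakness of data consistency}

Let $P$ be the projector onto the row space of $A$. Without noise, projecting a candidate $z$ onto $\{Ax=y\}$ gives $z+P(\xs-z)$. For Gaussian $A$, the quadratic form of $P$ on sparse vectors is close to $m/n$ times the identity. Seen from the prior, exact projection therefore moves $z$ only a fraction $m/n$ of the way to the signal.

The denoiser of a Gaussian slab preserves such small moves on the active coordinates, so they accumulate. If the prior has separated atoms, the denoiser undoes the move unless $m/n>1/2$. This observation concerns only noiseless iterations. Noise injection and annealing are meant to escape exactly such fixed points, and given enough time they do. We show that the time required is prohibitive.

\subsection{Our contribution}

\begin{itemize}
\item We define a class of \emph{linear solvers}, whose \emph{gain} $\omega\ge1$ measures how far they overshoot the data. The sampler of \citet{lxc} has gain one. For a single prior on $k$-sparse vectors, every linear solver with $\omega m\le(1/2-\eta)n$ fails for $(n/k)^{\Omega(k)}$ steps, whatever noise and annealing schedule it uses (Theorem~\ref{thm:lower}). If $\omega m\ge(1/2+\eta)n$, a linear solver converges geometrically for every $k$-sparse prior (Theorem~\ref{thm:upper}). The threshold is thus
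\[
m=\frac n{2\omega}.
\]
\item The need to overshoot is not caused by linearity. For a random code prior, an arbitrary adaptive algorithm must either make an overshooting query or make a number of queries exponential in the entropy of the prior (Theorem~\ref{thm:adaptive}).
\item The sampler of \citet{lxc} already fails if the nonzero entries of the prior are random signs. For $m$ between $\widetilde O(s)$ and $n/\widetilde O(s^{3/2})$, where $s$ is the expected sparsity, we identify its output law in total variation. After $N$ steps of relative size $\gamma$, it is the posterior for a noise variance of about
\[
\sigma^2+\frac{n}{8m\log(N\gamma)}
\]
in place of $\sigma^2$. This gives the exact exponent of the recovery time (Theorem~\ref{thm:freeze}).
\end{itemize}
The sparse instances here are easy for $\ell_1$ minimization \citep{crt}, and their scores are exact. The failure comes from the way the solver combines the prior with the data.

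\subsection{Related works}

\citet{gupta} and \citet{bruna} gave evidence that posterior sampling with a diffusion prior is hard for all efficient algorithms. They rely on complexity assumptions and on specially chosen measurement operators. Our bounds cover restricted algorithms, but they are unconditional, hold for the usual random matrices, and rule out even approximate recovery. \citet{burns} observed numerically that approximate guidance misweights the modes of a posterior. \citet{xunprice} hid random codewords from a score oracle to prove polynomial lower bounds for unconditional sampling. Theorem~\ref{thm:adaptive} hides a codeword in a similar spirit.

On the positive side, \citet{blumensath} analyzed projected gradient descent over general nonconvex models, and \citet{leong} carried this analysis over to diffusion denoisers. The factor $2$ in their sufficient conditions is the one that appears in our threshold. Theorem~\ref{thm:upper} is a version of that known argument, included to show sharpness. We know of no earlier matching lower bound for stochastic solvers.

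That annealing freezes at a temperature inversely proportional to the logarithm of the running time is a classical principle \citep{hajek}. To make it exact in high dimension we use the transfer inequality and the two-copy argument of \citet{lxc}. We combine them with the mixture representation of \citet{bb}, the concavity of Dirichlet forms exploited by \citet{ekz}, and a mean-difference estimate in the style of \citet{menz}.

\paragraph{Notation.} Constants $c,C>0$ may change from line to line. We write $\|\cdot\|$ for the Euclidean and spectral norms, $|z|$ for the number of nonzero entries of a vector $z$, $\cL(X)$ for the law of $X$, and $\mu f=\int f\,d\mu$. The Hellinger distance is given by $\Hel^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, so $\TV\le\Hel$. We set $\osc(g)=\sup g-\inf g$.

\section{Problem formulation}

We observe
\begin{equation}\label{eq:model}
y=A\xs+\sigma\zeta,\qquad \zeta\sim\cN(0,I_m),
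\end{equation}
where $A\in\R^{m\times n}$ has full row rank. Let $A^\dagger$ be its pseudoinverse and $P=A^\dagger A$. We call $A$ \emph{Gaussian} if its entries are independent $\cN(0,1/m)$ variables.

\paragraph{The diffusion model.} For a prior $p$ and a level $t>0$, let $p_t=p*\cN(0,tI_n)$. The denoising kernel and the denoiser are
\[
\cD_t(u,dz)\propto e^{-\|u-z\|^2/(2t)}p(dz),\qquad D_t(u)=\int z\,\cD_t(u,dz).
\]
The score is $\nabla\log p_t(u)=(D_t(u)-u)/t$. We use two kinds of priors.

\begin{definition}[Code prior]
For a set $\cC\subset\R^n$ of $M$ nonzero vectors of equal norm, called codewords, let
\[
p_\cC=M^{-1/2}\delta_0+(1-M^{-1/2})\,\mathrm{Unif}(\cC).
\]
\end{definition}

\begin{definition}[Bernoulli--Rademacher prior]
Under $\mathsf{BR}(s,n)$ the coordinates are independent. Each equals $0$ with probability $1-s/n$, and $1$ or $-1$ with probability $s/(2n)$ each.
\end{definition}

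\section{Diffusion-based inverse solvers}

\paragraph{The annealed Langevin sampler.} We recall the sampler of \citet{lxc}, run with exact scores. Fix a terminal level $\tau$, a number of steps $N$ and a relative step size $\gamma$. Put $T=n/\tau$, $t_j=T(\tau/T)^{j/N}$, $h_j=\gamma t_j$ and $a_t=\sigma^2+2t$. The initial point $X_0$ has density proportional to $\exp(-\|x\|^2/(2T)-\|Ax-y\|^2/(2a_T))$, and
\begin{equation}\label{eq:ald}
X_{j+1}=X_j+h_j\Big[\nabla\log p_{t_j}(X_j)+\frac{A^\top(y-AX_j)}{a_{t_j}}\Big]+\sqrt{2h_j}\,\xi_j .
\end{equation}
Here and below, the $\xi_j$ are independent $\cN(0,I_n)$ vectors. The run ends with a draw $\widehat Z\sim\cD_\tau(X_N,\cdot)$. For $\sigma\le1$, their theorems use
\begin{equation}\label{eq:tuning}
\gamma^3=\frac m{nN^2}\Big(1+\frac n{s\sigma}\Big),\qquad N\ge\frac{n^6\log^6(en/\tau)}{ms^2\sigma^2}.
\end{equation}

\paragraph{Linear solvers.} A \emph{filter} is a matrix $f(A^\top A)$. The real function $f$ may depend on the prior, on $\sigma$ and on the singular values of $A$, but on no other random quantity. For example, $P$ is a filter.

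\begin{definition}[Linear solver]\label{def:solver}
Let $\omega,B\ge1$. A linear solver with \emph{gain} $\omega$ and \emph{memory bound} $B$ computes, for $j=1,\dots,N$,
\begin{equation}\label{eq:solver}
u_j=F_jA^\dagger y+\sum_{i<j}C_{ji}d_i+\sum_lG_{jl}\xi_l,\qquad d_j=D_{t_j}(u_j)\ \text{ or }\ d_j\sim\cD_{t_j}(u_j,\cdot).
\end{equation}
The sum over $l$ is finite, and $F_j,C_{ji},G_{jl}$ are filters with
\[
\|F_jP\|\le\omega,\qquad\sum_{i<j}\|C_{ji}P\|\le B\omega,\qquad\sum_{i<j}\|C_{ji}(I-P)\|\le B .
\]
The noise filters $G_{jl}$ are unrestricted. The levels $t_j>0$ are arbitrary and may be chosen adaptively.
\end{definition}

The expressions for $u_j$ allowed when $\omega=B=1$ include $0$ and every earlier $d_i$. They are closed under convex combinations, under adding filtered noise, and under the \emph{data steps}
\[
u\mapsto u+Q(A^\dagger y-Pu),\qquad Q\text{ a filter with }0\preceq Q\preceq I .
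\]
Data steps include the projection onto $\{Ax=y\}$, all proximal steps for $\frac12\|Ax-y\|^2$, and gradient steps of size at most $\|A\|^{-2}$.

Up to noise, the update \eqref{eq:ald} is a convex combination of $D_{t_j}(X_j)$ and such a gradient step whenever $h_j/t_j+h_j\|A\|^2/a_{t_j}\le1$. Under this stability condition it has $\omega=B=1$, for any levels, step sizes and guidance weights. The same is true of the split Gibbs sampler of \citet{xuchi}, of Algorithm~1 of \citet{ddnm}, and, for $\sigma=0$, of the Posterior-DDIM sampler of \citet{jiao}, after rescaling their iterates to the convention $p_t=p*\cN(0,tI_n)$.

\section{Main theorems}

\subsection{The threshold for linear solvers}

\begin{theorem}[Failure below the threshold]\label{thm:lower}
Fix $0<\eta<1/2$ and $B\ge1$. There are $c,C>0$, depending only on $\eta$ and $B$, such that for all $k\ge1$ and $n\ge Ck$ there is a prior $p$ on $\{z\in\{0,1\}^n:|z|\le k\}$ with the following property. Let $\Xs\sim p$ be observed through \eqref{eq:model} with Gaussian $A$ and any $\sigma\ge0$. Suppose that
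\begin{equation}\label{eq:below}
\omega\cdot\max\{m,\;Ck\log(n/k)\}\le(1/2-\eta)\,n .
\end{equation}
Then every linear solver with gain $\omega$, memory bound $B$ and $N\le(n/k)^{ck}$ steps satisfies
\[
\|\Xs\|=\sqrt k\qquad\text{and}\qquad\min_{j\le N}\min\big\{\|u_j-\Xs\|,\|d_j-\Xs\|\big\}\ge\tfrac12\sqrt k
\]
with probability at least $1-C(n/k)^{-ck}$.
\end{theorem}

\begin{theorem}[Recovery above the threshold]\label{thm:upper}
Fix $0<\eta<1/2$. There is $C>0$, depending only on $\eta$, such that the following holds. Let $A$ be Gaussian, with
\[
Ck\log(en/k)\le m\le0.9n,\qquad 1\le\omega\le n/m,\qquad\omega m\ge(1/2+\eta)n .
\]
Let $p$ be any prior on $k$-sparse vectors and $\xs$ any point of its support. Consider the linear solver with gain $\omega$ given by
\[
d_0=0,\qquad u_j=d_{j-1}+\omega A^\dagger(y-Ad_{j-1}),\qquad d_j\sim\cD_t(u_j,\cdot).
\]
For every $N$ and $\varepsilon>0$, and all sufficiently small $t$, with probability at least $1-\varepsilon-C(k/n)^k$,
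\[
\|d_N-\xs\|\le(1-\eta)^N\|\xs\|+C\sigma\sqrt{k\log(en/k)}+\varepsilon .
\]
If $\xs$ is an atom, it suffices that $t\le\eta^2\varepsilon^2/\big(4\log\frac N{\varepsilon\,p(\{\xs\})}\big)$.
\end{theorem}

We note three consequences.
\begin{itemize}
\item \textbf{Sample complexity.} In the worst case over $k$-sparse priors, efficient solvers of gain one need about $n/2$ measurements. This should be compared with $\widetilde O(k)$ for the Bernoulli--Gaussian prior.
\item \textbf{Running time.} Below the threshold, the number of steps is that of enumerating all supports, up to the constant in the exponent.
\item \textbf{Gain.} To work with $m=\widetilde O(k)$, a linear solver needs gain of order $n/m$. This is the gain of iterative hard thresholding, whose step $A^\top(y-Ad)$ is about $(n/m)A^\dagger(y-Ad)$.
\end{itemize}

\subsection{Adaptive algorithms}

We now allow arbitrary computation between queries, such as line searches or the resampling of particles. Let $\cC$ consist of $M$ independent uniform points on the unit sphere, and let $\Xs\sim p_\cC$. The algorithm knows $A$ and $M$, and receives the noiseless measurements $A\Xs$. A query $(t,u)$ returns a fresh draw from $\cD_t(u,\cdot)$ and the vector $D_t(u)+M^{-1/4}\xi$, with a fresh $\xi\sim\cN(0,I_n)$. The denoiser error is thus exponentially small in the entropy of the prior. We say that the query \emph{overshoots} if
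\[
\ip u{P\Xs}>\max\Big\{\frac12-\eta,\ \frac{\|u\|}{16}\sqrt{\frac{\log M}n}\Big\}.
\]

\begin{theorem}[Overshooting is necessary]\label{thm:adaptive}
Fix $0<\eta<1/2$. There are $c,C>0$, depending only on $\eta$, such that the following holds. Let $n^4\le M\le e^n$, and let $A$ be any fixed matrix with $m\le n/2$. For every algorithm that makes at most $M^c$ queries and outputs $\widehat x$,
\[
\PP\big(\text{no query overshoots and }\|\widehat x-\Xs\|<1/2\big)\le CM^{-c}.
\]
The probability is over the code, the signal, the oracle and the algorithm.
\end{theorem}

A query with $Au=A\Xs$ has $\ip u{P\Xs}=\|P\Xs\|^2$, which concentrates at $m/n$. So for $m\le(1/2-2\eta)n$, with high probability no data-consistent query overshoots. On the other hand, if $A$ is Gaussian and $m\ge C\log M$, the single query $u=(n/m)P\Xs$ at a small level returns $\Xs$ with high probability. Indeed, by Lemma~\ref{lem:forms} below, $u$ has inner product at least $0.9$ with $\Xs$ and at most $0.2$ with every other codeword.

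\subsection{The output law of the annealed Langevin sampler}

We do not know how to compute the scores of a code prior efficiently. The scores of $\mathsf{BR}(s,n)$ are explicit, and for this prior we can describe the sampler \eqref{eq:ald} exactly. Consider a sequence of instances with $n\to\infty$ and
\begin{equation}\label{eq:regime}
s\ge1,\qquad s\log^4n\le m\le\frac n{s^{3/2}\log^3n},\qquad0<\sigma^2\le\frac sm,\qquad n^{-O(1)}\le\tau\le\frac{\sigma^2}n .
\end{equation}
With $q=\lceil200s\log n\rceil$ and $\delta=1/(300\log n)$, assume that
\begin{equation}\label{eq:matrix}
\Big\|\frac mnAA^\top-I_m\Big\|\le\delta,\qquad\big|\|Av\|^2-\|v\|^2\big|\le\delta\|v\|^2\quad\text{whenever }|v|\le2q .
\end{equation}
This holds with probability $1-o(1)$ for the three ensembles of \citet{lxc}, at sample sizes of the order they require. For i.i.d.\ sub-Gaussian entries, $m\ge Cs\log^4n$ suffices, by \citet[Theorem~4.6.1]{vershynin} and a union bound over supports. For subsampled incoherent bases $m\ge Cs\log^7n$ suffices, and for incoherent tight frames $m\ge Cs^2\log^4n$ suffices \citep[Appendix~D.1]{lxc}.

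Let $\Lambda=N\gamma$ be the total Langevin time, measured in units of the level. We assume that
\begin{equation}\label{eq:steps}
n\log^2n=o(\Lambda),\qquad N\gamma^2\Big(\frac{n^2}m+n\log^2\Lambda\Big)=o(1),\qquad\log\Lambda\le\frac nm\log n .
\end{equation}
The first two conditions say that the annealing is slow and the discretization is fine. They follow from the tuning \eqref{eq:tuning}, which gives $\Lambda\ge n^2\log^2n/(s\sigma)$ and $N\gamma^2\le2m/(s\sigma\Lambda)$. The third excludes only runs far longer than the recovery time found below.

Finally, define the \emph{latent law} $\lat_t$, which is the posterior computed as if the noise had covariance $\Sigma_t$:
\[
\Sigma_t=\sigma^2I_m+t(2I_m+AA^\top),\qquad E_t(z)=\tfrac12(y-Az)^\top\Sigma_t^{-1}(y-Az),\qquad\lat_t(z)\propto p(z)e^{-E_t(z)} .
\]

\begin{theorem}[Freezing]\label{thm:freeze}
Assume \eqref{eq:regime}--\eqref{eq:steps}. Let $\xs\in\{0,\pm1\}^n$ have $k$ nonzero entries, where $s/2\le k\le2s$. Run \eqref{eq:ald} with $p=\mathsf{BR}(s,n)$, and put $t_\Lambda=1/(8\log\Lambda)$. Then
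\[
\E_\zeta\,\TV\big(\cL(\widehat Z\mid y),\lat_{t_\Lambda}\big)\to0,\qquad\|X_N-\widehat Z\|\to0\ \text{ in probability}.
\]
Moreover, the following hold for each fixed $0<\eta<1/4$.
\begin{enumerate}
\item If $N\le n^{O(1)}$, then $\E_\zeta\TV(\cL(\widehat Z\mid y),p)\to0$.
\item If $\Lambda\le(n/s)^{(1/4-\eta)n/m}$, then $|\supp\widehat Z\cap\supp\xs|/k\to0$ in probability. In particular, $\|X_N-\xs\|\ge(1-o(1))\|\xs\|$ with probability $1-o(1)$.
\item If $\Lambda\ge(n/s)^{(1/4+\eta)n/m}$, then $\|X_N-\xs\|/\|\xs\|\to0$ in probability.
\end{enumerate}
\end{theorem}

Under \eqref{eq:tuning} we have $\log\Lambda=\frac13\log N+O(\log n)$, so recovery sets in at
\[
N=(n/s)^{(3/4+o(1))\,n/m}.
\]
For instance, a polynomially long run does not find a vector with one nonzero entry from $n/\log^3n$ measurements. If $\sigma\le c/(s\sqrt{\log n})$ and $m$ meets their sample size condition, Theorem~1 of \citet{lxc} applies to the same signal and the same data. The sampler then succeeds in polynomial time with the misspecified Gaussian slab, and fails with the correct prior.

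\section{Proof outline}

This section proves the four theorems from a few lemmas. The remaining proofs are in the appendices.

\subsection{Masking}

Let $\cC$ consist of $M$ unit vectors. We say that $x\in\cC$ is \emph{masked at} $u\in\R^n$ if either $\ip ux\le1/2$, or at least $\sqrt M/4$ codewords $z$ satisfy $\ip uz\ge\ip ux$.

\begin{lemma}[Masking]\label{lem:mask}
If $x$ is masked at $u$, then under $p_\cC$ we have $\cD_t(u,\{x\})\le4/\sqrt M$ for every $t>0$.
\end{lemma}
\begin{proof}
In the first case $u$ is at least as close to $0$ as to $x$, and $p_\cC(\{x\})/p_\cC(\{0\})\le M^{-1/2}$. In the second case, $\sqrt M/4$ atoms with the same prior mass as $x$ are at least as close to $u$ as $x$ is.
\end{proof}

When the injected noise is weak, the origin masks the signal. When it is strong, other codewords do. The next two lemmas, proved in Appendix~\ref{app:prelim}, will show that these cases leave no gap.

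\begin{lemma}[Bilinear forms]\label{lem:forms}
Let $A$ be Gaussian, $Q$ a filter of rank at most $r\le n$, $a$ and $b$ fixed unit vectors, and $0<\varepsilon<1$. With probability at least $1-8e^{-c\varepsilon^2r}$,
\[
\Big|a^\top Qb-\ip ab\frac{\tr Q}n\Big|\le\varepsilon\|Q\|\frac rn,\qquad\text{and hence}\qquad|a^\top Qb|\le(|\ip ab|+\varepsilon)\|Q\|\frac rn .
\]
\end{lemma}

\begin{lemma}[Noise favors other codewords]\label{lem:noise}
Let $\cC$ consist of $M\ge16$ unit vectors with pairwise inner products at most $1/2$. Let $x\in\cC$ and $0<\varepsilon<1$, and let $w$ be a rotation-invariant random vector. With probability at least $1-3M^{-c\varepsilon^2}$, there is $R\ge0$ such that $\ip wx\le\varepsilon R$ and at least $\sqrt M/4$ codewords satisfy $\ip wz\ge R$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\varepsilon=\eta/(10B)$ and $M=\lceil(n/k)^{\varepsilon k/2}\rceil$, and let $\bar m$ be the maximum in \eqref{eq:below}. Taking $C$ large, we may assume $n/k\ge(e/\varepsilon)^2$ and $4/\sqrt M\le\varepsilon$.

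\paragraph{Step 1: the code.} We use the Gilbert--Varshamov argument. Let $r=\lfloor\varepsilon k\rfloor+1$. A uniformly random $k$-subset of $[n]$ meets a fixed one in at least $r$ points with probability at most
\[
\binom kr\Big(\frac kn\Big)^r\le\Big(\frac{ek}{\varepsilon n}\Big)^r\le\Big(\frac kn\Big)^{\varepsilon k/2}.
\]
A greedy choice therefore gives $M$ subsets with pairwise intersections of size at most $\varepsilon k$. Let $\cC$ be the set of their indicator vectors, and let $p=p_\cC$. We divide all vectors by $\sqrt k$ and all levels by $k$. The codewords are then unit vectors with pairwise inner products in $[0,\varepsilon]$. Except with probability $M^{-1/2}$, the signal is a codeword $\xs$, on which we condition.

\paragraph{Step 2: a good event.} Write $u_j=v_j+w_j$, where
\[
v_j=F_jP\xs+\sum_{i<j}C_{ji}d_i,\qquad w_j=\sigma F_jA^\dagger\zeta+\sum_lG_{jl}\xi_l .
\]
For orthogonal $O$, the substitution $(A,\xi_l)\mapsto(AO^\top,O\xi_l)$ preserves the joint law and maps $w_j$ to $Ow_j$. So each $w_j$ is rotation invariant. We require the conclusion of Lemma~\ref{lem:noise} for every $w_j$, with $x=\xs$.

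We also require the conclusion of Lemma~\ref{lem:forms} for all $a,b\in\cC$, for the filters $F_jP$ and $C_{ji}P$ with $r=\bar m$, and for the filters $C_{ji}(I-P)$ with $r=n$. These requirements involve only $(A,\zeta,\xi)$. They fail with probability at most $3NM^{-c\varepsilon^2}+24N^2M^2e^{-c\varepsilon^2\bar m}$.

Put $\kappa_{ji}=\|C_{ji}P\|\bar m/n+\|C_{ji}(I-P)\|$. By \eqref{eq:below}, $\sum_i\kappa_{ji}\le3B/2$. On the good event, for all $a,b\in\cC$,
\begin{equation}\label{eq:forms}
|a^\top F_jPb|\le(1+\varepsilon)(1/2-\eta),\qquad|a^\top C_{ji}b|\le(\ip ab+\varepsilon)\,\kappa_{ji}.
\end{equation}

\paragraph{Step 3: induction.} Suppose that each $d_i$ with $i<j$ is a convex combination of atoms that gives weight at most $\varepsilon$ to $\xs$. By \eqref{eq:forms},
\[
\ip{v_j}\xs\le(1+\varepsilon)\Big(\frac12-\eta\Big)+3\varepsilon\cdot\frac{3B}2\le\frac12-\frac\eta2,\qquad|\ip{v_j}z|\le3B\quad(z\in\cC).
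\]
Let $R$ be the number that Lemma~\ref{lem:noise} gives for $w_j$. If $\varepsilon R\le\eta/2$, then $\ip{u_j}\xs\le1/2$. Otherwise $R>5B$, and at least $\sqrt M/4$ codewords satisfy
\[
\ip{u_j}z\ge R-3B\ge\tfrac12+\varepsilon R\ge\ip{u_j}\xs .
\]
In both cases $\xs$ is masked at $u_j$. By Lemma~\ref{lem:mask}, the mean $D_{t_j}(u_j)$ gives weight at most $4/\sqrt M\le\varepsilon$ to $\xs$, whatever the level. A draw from $\cD_{t_j}(u_j,\cdot)$ equals $\xs$ with conditional probability at most $4/\sqrt M$. The induction therefore runs for $N$ steps, except with further probability $4N/\sqrt M$.

On this event $\ip{d_j}\xs\le2\varepsilon$, so $\|d_j-\xs\|\ge1/2$. Each $u_j$ is at least as close to some other atom as to $\xs$, and distinct atoms are at distance at least $1$. So $\|u_j-\xs\|\ge1/2$ as well. Since $\log M\le k\log(n/k)\le\bar m/C$, the total failure probability is at most $C(n/k)^{-ck}$ when $N\le(n/k)^{ck}$, for $c$ small and $C$ large. \qed

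\subsection{Proof of Theorem~\ref{thm:upper}}

Apply Lemma~\ref{lem:forms} with $Q=P$ and $r=m$ to a $1/4$-net of the unit sphere of each coordinate subspace of dimension $3k$. With probability at least $1-C(k/n)^k$,
\begin{equation}\label{eq:rip}
\big|a^\top\big(\tfrac nmP-I\big)b\big|\le\tfrac\eta2\|a\|\|b\|\qquad\text{whenever }|\supp a\cup\supp b|\le3k .
\end{equation}
Since $m\le0.9n$, the least singular value of $A$ is at least $c\sqrt{n/m}$ with probability at least $1-e^{-cn}$ \citep{ds}. Given such an $A$ and a $2k$-sparse unit vector $b$, the variable $\omega\ip{A^\dagger\zeta}b$ is Gaussian with standard deviation at most $C\omega\sqrt{m/n}\,\|Pb\|\le C$. Another net argument bounds these variables uniformly by $C\sqrt{k\log(en/k)}$. We also require $\|\zeta\|\le2\sqrt m$. All these events hold with probability at least $1-C(k/n)^k$.

Put $\varepsilon_1=\eta\varepsilon$. If $r\ge0$ satisfies $2r\|u-\xs\|+r^2\le\varepsilon_1^2/2$, then
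\begin{equation}\label{eq:proj}
\cD_t\big(u,\{z:\|z-u\|^2>\|\xs-u\|^2+\varepsilon_1^2\}\big)\le\frac{e^{-\varepsilon_1^2/(4t)}}{p\{z:\|z-\xs\|\le r\}} .
\end{equation}
Let $e_j=d_j-\xs$. If $d_j$ avoids the set in \eqref{eq:proj}, then $\|e_j\|^2\le2\ip{u_j-\xs}{e_j}+\varepsilon_1^2$. Here $u_j-\xs=(I-\omega P)e_{j-1}+\omega\sigma A^\dagger\zeta$, and \eqref{eq:rip} gives
\[
|\ip{(I-\omega P)e_{j-1}}{e_j}|\le\Big(1-\frac{\omega m}n+\frac\eta2\Big)\|e_{j-1}\|\|e_j\|\le\frac{1-\eta}2\|e_{j-1}\|\|e_j\| .
\]
Hence $\|e_j\|\le(1-\eta)\|e_{j-1}\|+C\sigma\sqrt{k\log(en/k)}+\varepsilon_1$.

While this recursion holds, the $u_j$ stay in a fixed ball, so one $r>0$ serves for all steps. If $\xs$ is an atom, take $r=0$. Choose $t$ so that the right side of \eqref{eq:proj} is at most $\varepsilon/N$, and iterate the recursion. \qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}

We may assume that $M$ is large. At a cost of $M^{-1/2}$ in probability, we may also assume that $\Xs$ is the first codeword $z_1$. Put $R(u)=\frac18\|u\|\sqrt{\log M/n}$.

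\paragraph{Step 1: the code is well spread.} Let $g\sim\cN(0,I_n)$. For $u\ne0$, the spherical cap $\{z:\ip uz\ge R(u)\}$ has measure at least
\[
\PP\big(g_1\ge\tfrac14\sqrt{\log M}\big)-\PP(\|g\|>2\sqrt n)\ge M^{-1/16}-e^{-n/2}\ge M^{-1/8}.
\]
Halfspaces have VC dimension $n+1$. The largest deviation between the empirical and the true measure of a cap therefore has mean at most $C\sqrt{n/M}\le CM^{-3/8}$ \citep[Theorem~8.3.23]{vershynin}. By Markov's inequality, except with probability $CM^{-1/4}$, every such cap contains at least $\sqrt M/4$ codewords.

\paragraph{Step 2: a run without the signal.} Give the algorithm the true measurements, but answer its queries using the prior with the atom $z_1$ removed. This simulated run depends on $z_1$ only through $Pz_1$. Given $Pz_1$ and the whole simulated run, $(I-P)z_1$ is thus uniform on a sphere of radius at most $1$ in a space of dimension at least $n/2$. By the standard bound on spherical caps, each simulated query satisfies
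\begin{equation}\label{eq:null}
\ip u{(I-P)z_1}\le\tfrac\eta2R(u)
\end{equation}
except with probability $M^{-c\eta^2}$. Also, except with probability $Ce^{-cn}$, we have $\|(I-P)z_1\|^2\ge0.4$, and the cosine of the angle between $(I-P)z_1$ and $(I-P)\widehat x$ is at most $0.1$ in absolute value. The simulated output then satisfies $\|\widehat x-z_1\|\ge1/2$.

On the event of Step~1, $z_1$ is masked at every query that satisfies \eqref{eq:null} and does not overshoot. Indeed, if $\ip u{Pz_1}\le R(u)/2$, then $\ip u{z_1}\le R(u)$. If instead $\ip u{Pz_1}\le1/2-\eta$, then $\ip u{z_1}\le1/2$ when $R(u)\le2$, and $\ip u{z_1}\le R(u)$ when $R(u)>2$.

\paragraph{Step 3: coupling.} Where $z_1$ is masked, removing it changes $\cD_t(u,\cdot)$ by at most $4/\sqrt M$ in total variation and $D_t(u)$ by at most $8/\sqrt M$ in norm. The two oracle answers are then within $CM^{-1/4}$ in total variation. Couple the real and simulated answers optimally until they first differ. Outside the exceptional events above, a real run with no overshooting query either coincides with the simulated run or first departs from it at a query where $z_1$ is masked. With $N$ queries, the probability in the theorem is therefore at most
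\[
CM^{-1/4}+Ce^{-cn}+N\big(M^{-c\eta^2}+CM^{-1/4}\big).
\]
Since $M\le e^n$, this proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:freeze}}

The run has three phases. The chain follows its targets until shortly before level $t_\Lambda$. It then crosses a window in which the latent law hardly moves. After the window, the nearest atom no longer changes.

Put $\alpha=m/n$, $\ell=\log(T/\tau)=O(\log n)$ and $\beta_t=1/(\sigma^2+t(2+n/m))$. Define the freezing level $t_{\rm f}$ by
\[
\frac1{8t_{\rm f}}=\log\Lambda+20\sqrt q\log n,
\]
and let $J$ be the first index with $t_J\le t_{\rm f}$. For large $n$, conditions \eqref{eq:regime} and \eqref{eq:steps} give
\begin{equation}\label{eq:facts}
\gamma\le n^{-2},\qquad N\ge n^3,\qquad\frac1{t_J}\le\frac1{t_{\rm f}}+1\le\frac{9\log n}\alpha\le n,\qquad\alpha q^{3/2}\log n=o(1).
\end{equation}
The index $J$ exists because $\tau\le1/n\le t_{\rm f}$. For $t\ge t_J$ we have $\beta_t\le\alpha/t\le9\log n$. From now on we fix $\zeta$ such that
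\begin{equation}\label{eq:zeta}
\|\zeta\|\le2\sqrt m,\qquad\|A^\top\Sigma_{t_\Lambda}^{-1}\zeta\|_\infty\le4\beta_{t_\Lambda}\sqrt{\log n}.
\end{equation}
This event has probability $1-o(1)$, since each entry of $A^\top\Sigma_{t_\Lambda}^{-1}\zeta$ has standard deviation at most $2\beta_{t_\Lambda}$.

The target at level $t$ is $\Pi_t(x)\propto p_t(x)e^{-\|Ax-y\|^2/(2a_t)}$. Completing the square gives $\Pi_t=\sum_z\lat_t(z)\cF_t(z,\cdot)$, where
\[
\cF_t(z,\cdot)=\cN(M_tz+tb_t,\,tM_t),\qquad M_t=\Big(I+\frac t{a_t}A^\top A\Big)^{-1},\qquad b_t=A^\top\Sigma_t^{-1}y .
\]
The mean can also be written as $z+tA^\top\Sigma_t^{-1}(y-Az)$. We use the following result.

\begin{proposition}[{\citealp[Proposition~1]{lxc}}]\label{prop:transfer}
Suppose that for each $j<J$ the score $\nabla\log p_{t_j}$ is $L_j$-Lipschitz and
\begin{equation}\label{eq:wvi}
\Var_{\Pi_{t_j}}g\le V_j\,\Pi_{t_j}\|\nabla g\|^2+\delta_j\osc(g)^2
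\end{equation}
for all bounded smooth $g$ with bounded gradient. Put $\mathsf u_j=\Hel^2(\lat_{t_j},\lat_{t_{j+1}})$ and $\mathsf b_j=\sum_z\lat_{t_j}(z)\Hel^2(\cF_{t_j}(z,\cdot),\cF_{t_{j+1}}(z,\cdot))$. Then
\[
\TV(\cL(X_J),\Pi_{t_J})\le C\sqrt{\mathcal E}+C\sum_{j<J}\sqrt{\delta_j\mathsf u_j},
\]
where
\[
\mathcal E=\Hel^2(\Pi_T,\cL(X_0))+\sum_{j<J}\Big[h_j^2\Big(nL_j^2+\frac{\|A^\top A\|_{\rm F}^2}{a_{t_j}^2}\Big)+\Big(1+\frac{V_j}{h_j}\Big)\mathsf u_j+\Big(1+\frac1\gamma\Big)\mathsf b_j\Big].
\]
\end{proposition}

The proposition is stated there for $J=N$, and the total variation form is derived in their Appendix~B.3. Its proof is a telescoping sum over the steps and uses the prior only through the mixture identity above. It therefore applies to our prior and to the first $J$ steps. We also use their estimate for the Gaussian kernels \citep[Appendix~B.3.1, Step~3]{lxc}, which does not involve the prior: for $N\ge\ell$,
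\begin{equation}\label{eq:gaussmove}
\Hel^2\big(\cF_{t_j}(z,\cdot),\cF_{t_{j+1}}(z,\cdot)\big)\le\frac{\ell^2}{4N^2}\Big(2e\,E_{t_j}(z)+\frac n2\Big).
\end{equation}

The next three lemmas are proved in Appendices~\ref{app:latent}--\ref{app:frozen}. They hold for large $n$.

\begin{lemma}[The latent law]\label{lem:latent}
If $z\in\{0,\pm1\}^n$ and $|z|\le q$, then $\|y-Az\|\le2\sqrt q$. For $t\ge t'\ge t_J$,
\[
\lat_t\{|z|>q\}\le n^{-50},\qquad\lat_t\|y-Az\|^4\le25q^2,\qquad\Hel(\lat_t,\lat_{t'})\le6q\alpha\Big(\frac1{t'}-\frac1t\Big).
\]
\end{lemma}

\begin{lemma}[Weak variance inequality]\label{lem:wvi}
For $j<J$, inequality \eqref{eq:wvi} holds with $V_j=t_j+n^7e^{1/(8t_j)}$ and $\delta_j=n^{-50}$.
\end{lemma}

\begin{lemma}[Frozen phase]\label{lem:frozen}
Let $z\in\{0,\pm1\}^n$ with $|z|\le q$, and start \eqref{eq:ald} at step $J$ from $\cF_{t_J}(z,\cdot)$. Then $\PP(\widehat Z=z)\to1$ and $\|X_N-z\|\to0$ in probability, uniformly in $z$.
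\end{lemma}

\paragraph{Step 1: the terms that need no mixing.} Since $\cL(X_0)=\cF_T(0,\cdot)$, convexity of $\Hel^2$ gives $\Hel^2(\Pi_T,\cL(X_0))\le\max_z\|z\|^2/(4T)=\tau/4$.

Each coordinate of the score has derivative $-1/t+v/t^2$, where $v\le1$ is a conditional variance. So we may take $L_j=(1+1/t_j)/t_j$. By \eqref{eq:steps} and $q\log^2n=O(n/m)$, the terms containing $h_j^2$ sum to at most
\[
N\gamma^2\big[n(1+1/t_{\rm f})^2+n^2/m\big]=o(1).
\]
By Lemma~\ref{lem:latent}, $\lat_{t_j}E_{t_j}\le45q\log n\le n$. So \eqref{eq:gaussmove} gives $\sum_j(1+1/\gamma)\mathsf b_j\le Cn\ell^2/\Lambda=o(1)$.

\paragraph{Step 2: the equilibrium phase.} Consider the steps with $1/(8t_j)\le\log\Lambda-12\log n$. If there are any, then $\Lambda\ge n^{12}$. For these steps we use Lemma~\ref{lem:wvi}. Together with Lemma~\ref{lem:latent} and \eqref{eq:facts}, it gives
\[
\sqrt{\mathsf u_j}\le\frac{54q\ell\log n}N\le\frac nN,\qquad1+\frac{V_j}{h_j}\le\frac{2+n^8\Lambda n^{-12}}\gamma\le\frac{2\Lambda}{n^4\gamma}.
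\]
These steps contribute at most $2n^{-2}$ to $\mathcal E$ and at most $n^{-24}$ to $\sum\sqrt{\delta_j\mathsf u_j}$.

\paragraph{Step 3: the window.} For the remaining steps $j<J$ we use \eqref{eq:wvi} with $V_j=0$ and $\delta_j=1$, which always holds. Over these steps $1/t$ increases by at most $1/t_J-8(\log\Lambda-12\log n)=O(\sqrt q\log n)$. By Lemma~\ref{lem:latent} and \eqref{eq:facts}, the sum of $\sqrt{\mathsf u_j}$ over these steps is $O(\alpha q^{3/2}\log n)=o(1)$. So is the sum of $\mathsf u_j$.

Proposition~\ref{prop:transfer} now gives $\TV(\cL(X_J),\Pi_{t_J})=o(1)$. The same use of Lemma~\ref{lem:latent} gives $\TV(\lat_{t_J},\lat_{t_\Lambda})=o(1)$.

\paragraph{Step 4: conclusion.} At a cost of $o(1)$ in total variation, replace $X_J$ by a draw from $\cF_{t_J}(Z,\cdot)$ with $Z\sim\lat_{t_J}$. By Lemmas~\ref{lem:latent} and~\ref{lem:frozen}, $\widehat Z=Z$ with probability $1-o(1)$, and $\|X_N-Z\|\to0$ in probability. This proves the first assertion of the theorem.

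Letting $t\to\infty$ in Lemma~\ref{lem:latent} gives $\TV(p,\lat_{t_\Lambda})\le48q\alpha\log\Lambda$. This is $o(1)$ when $\log\Lambda=O(\log n)$, which proves item~1. Items~2 and~3 now reduce to statements about $\lat_{t_\Lambda}$, proved in Appendix~\ref{app:threshold}. \qed

\section{Discussion}

For solvers that do not overshoot the data, sparsity of the prior is not enough to give a sample complexity close to $k$. The guarantee of \citet{lxc} depends on the shape of the slab, and in the worst case over sparse priors the threshold is $n/2$. Three questions remain open.
\begin{itemize}
\item \emph{Efficient scores at constant undersampling.} Is there a prior with efficiently computable scores for which all solvers of gain one need superpolynomial time at $m=0.49n$?
\item \emph{Other guidance terms.} Guidance through the Jacobian of the denoiser \citep{dps} falls outside Definition~\ref{def:solver}. It would be useful to know when such methods overshoot enough.
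\item \emph{A wider regime.} The bound $m\le n/(s^{3/2}\log^3n)$ in Theorem~\ref{thm:freeze} keeps the latent law fixed across the window. We do not know whether the exponent is the same for all $m=o(n)$.
\end{itemize}

\appendix

\section{Preliminaries}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:forms}]
Given the singular values of $A$, we have $Q=O^\top Q_0O$, with $Q_0$ a fixed diagonal matrix and $O$ Haar distributed. For a unit vector $v$, the form $v^\top Qv$ thus has the law of $g^\top Q_0g/\|g\|^2$ with $g\sim\cN(0,I_n)$. By Bernstein's inequality \citep[Theorem~2.8.2]{vershynin}, with probability at least $1-4e^{-c\varepsilon^2r}$,
\[
|g^\top Q_0g-\tr Q|\le\tfrac\varepsilon4\|Q\|r,\qquad\big|\|g\|^2-n\big|\le\tfrac\varepsilon4n .
\]
Since $|\tr Q|\le\|Q\|r$, these imply $|v^\top Qv-\tr Q/n|\le\varepsilon\|Q\|r/n$. Apply this in the directions of $a+b$ and $a-b$, and use polarization with $\|a+b\|^2+\|a-b\|^2=4$.
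\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
The conclusion holds for $w=0$ and is invariant under positive scaling. So we may take $w\sim\cN(0,I_n)$. Form $\lfloor\sqrt M\rfloor$ disjoint groups of $\lfloor\sqrt M\rfloor$ codewords each. Distinct codewords are at distance at least $1$. By Sudakov's inequality \citep[Theorem~7.4.1]{vershynin}, the maximum of $\ip wz$ over a group has mean at least $2R$, where $R=c_0\sqrt{\log M}$ and $c_0>0$ is universal.

By Gaussian concentration, this maximum is below $R$ with probability at most $e^{-R^2/2}$. By Markov's inequality, except with probability $2e^{-R^2/2}$, at least half of the groups reach $R$. Finally, $\PP(\ip wx>\varepsilon R)\le e^{-\varepsilon^2R^2/2}$.
\end{proof}

\section{The latent law}\label{app:latent}

In the remaining appendices, $z$ ranges over $\{0,\pm1\}^n$. Let $\varrho=s/(n-s)$, so that $p(z)\propto(\varrho/2)^{|z|}$, and let $G_t=A^\top\Sigma_t^{-1}A$. By \eqref{eq:matrix}, the eigenvalues of $\beta_t\Sigma_t$ lie in $[1-\delta,1+\delta]$. Hence $E_t(z)\le\beta_t\|y-Az\|^2$, and
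\begin{equation}\label{eq:G}
\big|v^\top G_tv-\beta_t\|v\|^2\big|\le3\delta\beta_t\|v\|^2\qquad\text{whenever }|v|\le2q .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:latent}}

By \eqref{eq:matrix}, \eqref{eq:zeta} and $\sigma^2m\le s$, we have $\|y\|\le4\sqrt s$. It follows that $\|y-Az\|\le2\sqrt q$ when $|z|\le q$, and $\|y-Az\|\le n$ for every $z$.

The normalizing constant of $\lat_t$ is at least $p(0)e^{-E_t(0)}\ge e^{-2s-144s\log n}$. Markov's inequality for $e^{|z|}$ gives $p\{|z|>q\}\le e^{2s-q}$. Since $E_t\ge0$, we get
\[
\lat_t\{|z|>q\}\le e^{4s-56s\log n}\le n^{-50},\qquad\lat_t\|y-Az\|^4\le16q^2+n^{-46}\le25q^2 .
\]

For the last claim, put $W=E_{t'}-E_t$. If $\nu$ is an eigenvalue of $2I+AA^\top$, then
\[
0\le\frac1{\sigma^2+t'\nu}-\frac1{\sigma^2+t\nu}=\frac{(t-t')\nu}{(\sigma^2+t'\nu)(\sigma^2+t\nu)}\le\frac{1+\delta}{(1-\delta)^2}(\beta_{t'}-\beta_t).
\]
So $0\le W(z)\le(\beta_{t'}-\beta_t)\|y-Az\|^2$. Suppose first that $\beta_{t'}-\beta_t\le n^{-2}$, so that $W\le1$. The Hellinger affinity of the two laws is $a=\lat_te^{-W/2}/(\lat_te^{-W})^{1/2}$. Thus
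\[
\Hel^2(\lat_t,\lat_{t'})=2(1-a)\le2(1-a^2)=\frac{2\Var_{\lat_t}e^{-W/2}}{\lat_te^{-W}}\le\frac e2\lat_tW^2\le36q^2(\beta_{t'}-\beta_t)^2 .
\]
Subdividing $[t',t]$ and using the triangle inequality gives $\Hel(\lat_t,\lat_{t'})\le6q(\beta_{t'}-\beta_t)$ in general. Finally, $\beta_{t'}-\beta_t\le\alpha(1/t'-1/t)$. \qed

\subsection{Proof of items 2 and 3 of Theorem~\ref{thm:freeze}}\label{app:threshold}

We drop the subscript $t_\Lambda$ and put $L=\log(n/s)$. Then $L\to\infty$ and $e^{-L}\le\varrho\le2e^{-L}$. By Lemma~\ref{lem:latent} we may restrict to $|z|\le q$. With $d=z-\xs$,
\[
E(z)-E(\xs)=\tfrac12d^\top Gd-\sigma\zeta^\top\Sigma^{-1}Ad .
\]
Since $d$ has integer entries, $\|d\|_1\le\|d\|^2$. By \eqref{eq:G}, \eqref{eq:zeta}, $\beta\le9\log n$ and $\sigma\le\log^{-2}n$,
\begin{equation}\label{eq:energy}
\big|E(z)-E(\xs)-\tfrac\beta2\|d\|^2\big|\le\|d\|^2 .
\end{equation}
Fix $0<\varepsilon<1$.

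\paragraph{Item 2.} Here $\beta\le8\alpha\log\Lambda\le(2-8\eta)L$. By \eqref{eq:energy},
\[
\lat(z)\le\frac{\lat(z)}{\lat(0)}\le\Big(\frac\varrho2\Big)^{|z|}\exp\Big\{\Big(\frac\beta2+1\Big)k-\Big(\frac\beta2-1\Big)\|d\|^2\Big\}.
\]
The right side is a product over coordinates. Summing over the coordinates outside $\supp\xs$ gives at most $(1+e\varrho)^n\le e^{6s}$. A coordinate in $\supp\xs$ contributes $e^2$ if $z_i=0$. Its two nonzero values together contribute at most $\varrho e^{\beta/2+5}\le Ce^{-4\eta L}$. So the vectors with $|\supp z\cap\supp\xs|\ge\varepsilon k$ have total mass at most $e^{Ck-4\eta\varepsilon Lk}=o(1)$.

\paragraph{Item 3.} Here $1/\beta\le\sigma^2+(1+2\alpha)/((2+8\eta)L)$, so $\beta/2-1\ge(1+\eta)L$ for large $n$. By \eqref{eq:energy}, the vectors with $\|d\|^2\ge\varepsilon k$ have total mass at most
\[
e^{-\eta\varepsilon Lk}\sum_z\frac{p(z)}{p(\xs)}e^{-L\|d\|^2}\le e^{-\eta\varepsilon Lk}(1+\varrho)^n\Big(2+\frac{2e^{-L}}\varrho\Big)^k\le e^{Ck-\eta\varepsilon Lk}=o(1).
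\]
This completes the proof of both items. \qed

\section{Proof of Lemma~\ref{lem:wvi}}

Fix $t=t_j$ and drop it from the subscripts. For a law $\mu$ on an integer lattice, define
\[
\Dir_\mu(f)=\sum_{\{w,w'\}:\,\|w-w'\|=1}\min\{\mu(w),\mu(w')\}\,(f(w)-f(w'))^2 .
\]
This form is concave in $\mu$. So if $\mu$ is a mixture, the average of the forms of its components is at most $\Dir_\mu$.

\paragraph{Step 1: one pair of coordinates.} Put $\rho=(\varrho/2)e^{-\beta(1+3\delta)/2}$, so that $n^{-6}\le\rho\le1$. The eight points of $\mathcal O=\{0,\pm1\}^2\setminus\{0\}$ form a cycle of unit edges on the boundary of a square. For $\theta\in\R^2$, let $\mu_\theta(w)\propto\rho^{|w|}e^{\ip\theta w}$ on $\mathcal O$.

The superlevel sets of $\ip\theta\cdot$ on the cycle are arcs, and $|w|\in\{1,2\}$. Hence any two points $w,w'$ are joined by an arc on which $\mu_\theta\ge\rho\min\{\mu_\theta(w),\mu_\theta(w')\}$. Cauchy--Schwarz along these arcs gives, uniformly in $\theta$,
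\begin{equation}\label{eq:pair}
\Var_{\mu_\theta}F=\sum_{\{w,w'\}}\mu_\theta(w)\mu_\theta(w')(F(w)-F(w'))^2\le Cn^6\Dir_{\mu_\theta}(F).
\end{equation}
By tensorization of the variance, \eqref{eq:pair} also holds for products of such laws.

\paragraph{Step 2: the latent law.} Let $f$ be a function on $\{0,\pm1\}^n$, let $Z,Z'$ be independent with law $\lat$, and put $F=f(Z)-f(Z')$. Following \citet{lxc}, condition on $\supp Z\cup\supp Z'=U$, where $|U|\le2q$. By exchangeability, $F$ has conditional mean zero.

Put $\Xi=\beta(1+3\delta)I-G_{UU}$. By \eqref{eq:G}, $0\preceq\Xi\preceq6\delta\beta I\preceq I/4$. Since $\|z\|^2=|z|$, vectors supported in $U$ satisfy
\[
\lat(z)\propto\rho^{|z|}\exp\big(b^\top z+\tfrac12z_U^\top\Xi z_U\big).
\]
Let $w=(Z_i,Z_i')_{i\in U}\in\mathcal O^U$, and let $S$ act as $\Xi^{1/2}$ on each of the two copies. Draw $\phi\sim\cN(Sw,I)$. Given $\phi$, the quadratic term cancels, so $w$ has a product law whose factors are of the form $\mu_\theta$. In particular $\Cov(w\mid\phi)\preceq2I$.

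The negative log-density of $\phi$ has Hessian $I-S\Cov(w\mid\phi)S\succeq I/2$. By the Brascamp--Lieb inequality, the law of $\phi$ has Poincar\'e constant at most $2$. By Cauchy--Schwarz,
\[
\|\nabla_\phi\E[F\mid\phi]\|^2=\|S\Cov(w,F\mid\phi)\|^2\le\tfrac12\Var(F\mid\phi).
\]
The law of total variance, Step~1 and concavity now give
\[
\E[F^2\mid U]\le2\,\E[\Var(F\mid\phi,U)\mid U]\le Cn^6\Dir_{\cL(Z,Z'\mid U)}(F).
\]
Average over $U$ and use concavity again, with $\Dir_{\lat\otimes\lat}(F)=2\Dir_\lat(f)$. By Lemma~\ref{lem:latent}, $\PP(|U|>2q)\le2n^{-50}$. Since $\Var_\lat f=\frac12\E F^2$, we obtain
\begin{equation}\label{eq:discrete}
\Var_\lat f\le Cn^6\Dir_\lat(f)+n^{-50}\osc(f)^2 .
\end{equation}

\paragraph{Step 3: the target.} Let $g$ be bounded and smooth with bounded gradient. Let $\xi,\xi'$ be independent standard Gaussian vectors, and put
\[
\bar g(u)=\E\,g\big(M_tu+tb+(tM_t-tM_t^2)^{1/2}\xi'\big),\qquad f(z)=\E\,\bar g(z+\sqrt t\,\xi).
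\]
Then $f(z)$ is the mean of $g$ under $\cF_t(z,\cdot)$. Since $0\prec M_t\preceq I$, the Gaussian Poincar\'e inequality and Jensen's inequality give
\begin{equation}\label{eq:split}
\Var_{\Pi_t}g\le t\,\Pi_t\|\nabla g\|^2+\Var_\lat f,\qquad\E\|\nabla\bar g(Z+\sqrt t\,\xi)\|^2\le\Pi_t\|\nabla g\|^2 .
\end{equation}
Let $\varphi$ be the density of $\cN(0,t)$. For $0\le a\le1$,
\[
\varphi(x-a)=e^{a(1-a)/(2t)}\varphi(x)^{1-a}\varphi(x-1)^a\le e^{1/(8t)}\big(\varphi(x)+\varphi(x-1)\big).
\]
Write $I_i(u)=\E|\partial_i\bar g(u+\sqrt t\,\xi)|^2$, and let $e_i$ be the $i$th coordinate vector. It follows that
\[
(f(z+e_i)-f(z))^2\le\int_0^1I_i(z+ae_i)\,da\le e^{1/(8t)}\big(I_i(z)+I_i(z+e_i)\big).
\]
Each $z$ lies on at most two edges in direction $i$. So $\Dir_\lat(f)\le2e^{1/(8t)}\Pi_t\|\nabla g\|^2$, by the second part of \eqref{eq:split}. Combining this with \eqref{eq:discrete}, the first part of \eqref{eq:split} and $\osc(f)\le\osc(g)$ proves the lemma. \qed

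\section{Proof of Lemma~\ref{lem:frozen}}\label{app:frozen}

We compare \eqref{eq:ald} with the Gaussian chain $(Y_j)_{j\ge J}$ that has the same initial law and uses $(z-x)/t$ in place of the score $(D_t(x)-x)/t$.

\paragraph{Step 1: the Gaussian chain.} Put $r=y-Az$ and $W_j=Y_j-z$. Then
\[
W_{j+1}=K_jW_j+\frac{\gamma t_j}{a_{t_j}}A^\top r+\sqrt{2\gamma t_j}\,\xi_j,\qquad K_j=(1-\gamma)I-\frac{\gamma t_j}{a_{t_j}}A^\top A .
\]
By \eqref{eq:facts}, $0\preceq K_j\preceq(1-\gamma)I$. The mean of $W_j$ is $A^\top\psi_j(AA^\top)r$, where
\[
\psi_J(\lambda)=\frac{t_J}{a_{t_J}+t_J\lambda},\qquad\psi_{j+1}(\lambda)=\Big(1-\gamma-\frac{\gamma t_j\lambda}{a_{t_j}}\Big)\psi_j(\lambda)+\frac{\gamma t_j}{a_{t_j}} .
\]
By induction, $0\le\psi_j(\lambda)\le1/\lambda$ on the spectrum of $AA^\top$. With \eqref{eq:matrix} and $\|r\|\le2\sqrt q$, this gives
\[
\|\E W_j\|_\infty\le\mu\coloneqq3\alpha\sqrt q,\qquad\|\E W_j\|^2\le9\alpha q .
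\]
Put $\kappa=\gamma+\ell/\Lambda$, which is $o(1/n)$. Then $\Cov W_j\preceq(1+\kappa)t_jI$ for all $j\ge J$. This holds at $j=J$, and it propagates because
\[
(1-\gamma)^2(1+\kappa)+2\gamma\le(1+\kappa)(1-\ell/N)\le(1+\kappa)\,t_{j+1}/t_j .
\]

\paragraph{Step 2: the denoiser returns $z$.} Consider one coordinate with input $z_i+w$. It has two other possible values, and each has prior mass at most $2n$ times that of $z_i$. So the denoising kernel gives the other values total mass at most
\[
\min\big\{1,\,4n\,e^{(|w|-1/2)/t}\big\}\le2\sqrt n\,e^{(|w|-1/2)/(2t)} .
\]
By Step~1, $\E e^{|W_{j,i}|/(2t_j)}\le2\exp\big(\mu/(2t_j)+(1+\kappa)/(8t_j)\big)$. Let $\epsilon_j$ be the expected number of coordinates in which a draw from $\cD_{t_j}(Y_j,\cdot)$ differs from $z$. Then
\[
\epsilon_j\le4n^{3/2}\exp\Big(-\frac{1-\kappa-4\mu}{8t_j}\Big),\qquad\E\|D_{t_j}(Y_j)-z\|^2\le4\epsilon_j .
\]
The function $t^{-1}\exp(-(1-\kappa-4\mu)/(8t))$ is increasing on $(0,t_{\rm f}]$. By \eqref{eq:facts}, $(\kappa+4\mu)/(8t_{\rm f})\le14\sqrt q\log n$ and $1/t_{\rm f}\le n$. The definition of $t_{\rm f}$ now gives
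\[
\frac{\epsilon_j}{t_j}\le\frac{4n^{5/2-6\sqrt q}}\Lambda\le\frac1{n\Lambda}\qquad(J\le j\le N).
\]

\paragraph{Step 3: comparison.} From a point $x$, both chains make a Gaussian step with covariance $2\gamma t_jI$, and the means differ by $\gamma(D_{t_j}(x)-z)$. By the chain rule, the relative entropy of the path of $Y$ with respect to the path of $X$ is
\[
\sum_{j=J}^{N-1}\frac\gamma{4t_j}\E\|D_{t_j}(Y_j)-z\|^2\le N\gamma\max_j\frac{\epsilon_j}{t_j}\le\frac1n .
\]
By Pinsker's inequality, it suffices to prove the lemma for $Y$. Its final draw differs from $z$ with probability at most $\epsilon_N=o(1)$, and $\E\|Y_N-z\|^2\le9\alpha q+2n\tau=o(1)$. \qed

\end{document}
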